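\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\title{Interpolating Networks and Polynomial Regression.\\ A Short Proof of the Width-Free Guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Emschwiller, Gamarnik, K{\i}z{\i}lda\u{g} and Zadik showed that a teacher network with $\ell_1$-bounded weights is learned by polynomial least squares, and by similarly bounded student networks that interpolate the data, from a number of samples independent of all widths. We give a short proof of both statements. The approximation error of the teacher is treated as one more basis function rather than as regression noise. Both statements then follow from one application of Hoeffding's inequality and a quadratic inequality in one unknown. The proof uses no eigenvalue estimate, matrix concentration, formula for the least squares solution, or Rademacher complexity. It keeps the original hypotheses and polynomial degrees, needs fewer samples, and covers all interpolating students on a single event.
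\end{abstract}

\tableofcontents

\section{Introduction}

A network with many more weights than training samples can fit those samples in many ways, and counting parameters gives no reason for any of these fits to predict well. Emschwiller, Gamarnik, K{\i}z{\i}lda\u{g} and Zadik \cite{EGKZ} studied this problem in a teacher/student model with $\ell_1$-bounded weights. Their main result has two forms. Their Theorem~3.2 says that ordinary least squares over polynomials of a prescribed degree learns the teacher. Their Theorem~3.4 says that any interpolating student does so too. Neither sample size depends on the width of either network.

Their proof bounds the condition number of the covariance matrix of the monomials, through a triangular factorization and singular value inequalities. It passes to the sample covariance by matrix concentration. It then solves the normal equations and separately controls the residual of an orthogonal projection. We show that none of these steps is needed.

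\subsubsection*{Summary of results}

We prove one statement about polynomials, Theorem~\ref{thm:key}. Suppose a function $f$ is uniformly within $\delta$ of a polynomial of degree at most $M$. Then, with high probability, \emph{every} such polynomial that fits $f$ to within $\delta$ on the sample fits it to within $2\delta$ on the population, both in root mean square. The least squares solution is one such polynomial, and the polynomial approximant of an interpolating student is another. This gives the two forms of the main result, Theorems~\ref{thm:ols} and~\ref{thm:student}.

The original thresholds are of order $\epsilon^{-6}d^{96M}C^{18}$, where $\epsilon$ is the target error, $d$ is the input dimension and $C$ is an explicit constant. Ours is of order $d^{16M}C^8$, with the same $M$ and $C$. The failure probability improves from $\exp(-cN^{1/4})$ to $\exp(-\sqrt N/100)$ for $N$ samples.

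\subsubsection*{Proof techniques: the residual as a basis function}

Write $f=p_0+\delta\psi_0$, where $p_0$ is a polynomial and $|\psi_0|\leqslant1$. Append $\psi_0$ to an orthonormal basis $\psi_1,\dots,\psi_n$ of the polynomials, without making it orthogonal to them. For every polynomial $p$, the squared error $(f-p)^2$ is a linear combination of the finitely many products $\psi_j\psi_k$. So it is enough that the sample averages of these products be close to their means. The coefficients of the combination are bounded in terms of the unknown population error of $p$. This yields a quadratic inequality for that error, which we solve.

Two elementary lemmas supply $p_0$ and the basis. The only result we quote is Hoeffding's inequality for real random variables.

\subsubsection*{Prior literature on least squares and norm-bounded networks}

We know of no other published proof of the two theorems of \cite{EGKZ}. The closest general method is that of Cohen, Davenport and Leviatan \cite{CDL}; see also \cite[Lemma~5.1 and Theorem~5.4]{Adc}. It compares empirical and population norms on the polynomials by the matrix Chernoff inequality. Its standard high-probability bound on the least squares error is slightly above $2\delta$, whereas the degree prescribed in \cite{EGKZ} allows exactly $2\delta$. Hsu, Kakade and Zhang \cite[Theorem~1]{HKZ} obtain a sharp constant from an error decomposition together with both matrix and vector concentration. Either route would still need our two lemmas, or substitutes for them. The argument of Section~\ref{sec:key} replaces the rest.

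For students alone, there is also the Rademacher approach of Bartlett and Mendelson \cite{BM}, which rests on symmetrization, contraction and bounded differences. For depth $L$ and activations vanishing at zero, the bound of Golowich, Rakhlin and Shamir \cite[Theorem~2]{GRS} leads to a distribution-free sample size $O((L+\log d)/\epsilon^2)$ at fixed confidence. This is typically far smaller than ours, but it does not apply to unconstrained polynomial regression.

Each of our devices has a precedent. Appending the response to the feature space is standard in sketched least squares; see Sarl\'os \cite{Sar} and Nelson and Nguyen \cite[Section~3.2]{NN}. Comparing norms one pair of basis functions at a time appears in Baraud \cite[Section~5.2]{Bar}. Lemma~\ref{lem:approx} is the usual layer-by-layer approximation of \cite{GKKT,Tel,EGKZ}. Lemma~\ref{lem:basis} uses classical facts on orthogonal polynomials \cite{Sze}, whose tensor products also appear in \cite{EGKZ}. Our contribution is to combine these into a single scalar argument that yields both theorems with their stated constants.

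\subsubsection*{Notation}

For a function $u$, a fresh input $X$ and training inputs $X^{(1)},\dots,X^{(N)}$, put
\[
\E u=\E[u(X)],\qquad \E_Nu=\frac1N\sum_{i=1}^Nu(X^{(i)}),\qquad \|u\|^2=\E u^2,\qquad \|u\|_N^2=\E_Nu^2 .
\]
For a vector $v$, $\|v\|_\infty$ is its largest entry in absolute value. For a multi-index $\alpha$, $|\alpha|=\sum_i\alpha_i$.

\subsubsection*{Paper Organization}

Section~\ref{sec:model} sets up the model and the constants. Section~\ref{sec:main} states the results and compares them with the originals. Section~\ref{sec:proofs} contains the proofs.

\section{Model and Preliminaries}\label{sec:model}

\paragraph{Model.}
A \emph{bounded network} of depth $L$ with activation $\sigma$ is a function
\[
x\longmapsto a^T\sigma(W_L\,\sigma(\cdots\sigma(W_1x)\cdots)),\qquad x\in[-1,1]^d,
\]
in which $a$ and every row of every $W_\ell$ have $\ell_1$-norm at most one. The activation is applied entrywise, and the widths are arbitrary.

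\paragraph{Admissible activation functions and distributions.}
The hypotheses below are those of \cite{EGKZ}.

\begin{definition}
Let $\sigma:[-1,1]\to[-1,1]$ be $1$-Lipschitz. For $\eta>0$, let $\varphi_\sigma(\eta)$ be the least $r\geqslant1$ such that some polynomial $Q$ of degree $r$ satisfies $|Q-\sigma|\leqslant\eta$ on $[-1,1]$. We call $\sigma$ {\bf admissible} if, for every $\eta>0$, some such $Q$ of degree $\varphi_\sigma(\eta)$ maps $[-1,1]$ into $[0,1]$.
\end{definition}

\begin{assumption}\label{ass}
The inputs $X,X^{(1)},\dots,X^{(N)}$ are independent with law $P^{\otimes d}$, where the support $S\subseteq[-1,1]$ of $P$ has at least two points.
\end{assumption}

\paragraph{Polynomial regression.}
Fix an integer $M\geqslant1$, and put
\[
\omega=\min\{|S|-1,M\},\qquad \mathcal C=\bigl\{\alpha\in\{0,\dots,\omega\}^d:|\alpha|\leqslant M\bigr\}.
\]
Let $V_M$ be the space of functions on $S^d$ given by polynomials of total degree at most $M$. It is spanned by the monomials $x^\alpha$ with $\alpha\in\mathcal C$: when $S$ is finite, reducing modulo $\prod_{s\in S}(x_i-s)$ removes the higher powers of $x_i$ without raising the degree. These monomials are the features of the T-OLS algorithm of \cite{EGKZ}. Given the labels $f(X^{(i)})$, that algorithm therefore returns a minimizer of $\|f-p\|_N$ over $p\in V_M$.

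\paragraph{The constants.}
Let $\xi$ have law $P$. A nonzero polynomial of degree at most $\omega$ cannot vanish on all of $S$, so it has positive norm in $L^2(P)$. Gram--Schmidt thus turns $1,x,\dots,x^\omega$ into monic orthogonal polynomials $\pi_0,\dots,\pi_\omega$. By Pythagoras, $\pi_j$ is the unique monic polynomial of degree $j$ with least norm. Put
\begin{equation}\label{eq:constants}
\gamma_j=\E[\pi_j(\xi)^2],\qquad \gamma=\min_{0\leqslant j\leqslant\omega}\gamma_j,\qquad C=\gamma^{-3M/2},\qquad R=(6d/\gamma)^{\min\{M,d\omega\}}.
\end{equation}
Comparing $\pi_j$ with $x^j$ gives $0<\gamma_j\leqslant1$.

Our $C$ equals the constant $C(P,M)=f(P,M)/c(P,M)$ of \cite[Corollary~5.2 and Remark~5.3]{EGKZ}. That constant is written in terms of the ratios $D_j/D_{j-1}$, where $D_j$ is the Gram determinant of $1,\dots,x^j$ and $D_{-1}=1$. Since $D_j=\gamma_0\cdots\gamma_j$ and $\E[\xi^{2\omega}]\leqslant1$, the formulas there reduce to $c(P,M)=\gamma^{M/2}$ and $f(P,M)=\gamma^{-M}$.

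\section{Main Results}\label{sec:main}

Assumption~\ref{ass} is in force throughout.

\subsection{Learning Neural Networks with Polynomial Regression}

We begin with the statement from which the others follow.

\begin{theorem}\label{thm:key}
Let $\delta\geqslant0$, and let $f$ be a Borel function with $|f-p_0|\leqslant\delta$ on $S^d$ for some $p_0\in V_M$.
\begin{itemize}
\item[(a)] Outside an event of probability at most $2R^2\exp\bigl(-9N/(200R^2)\bigr)$,
\begin{equation}\label{eq:key}
\text{every $p\in V_M$ with $\|f-p\|_N\leqslant\delta$ satisfies $\|f-p\|\leqslant2\delta$.}
\end{equation}
\item[(b)] This probability is at most $\exp(-\sqrt N/100)$, provided
\begin{equation}\label{eq:N}
N\geqslant2^{12}d^{16M}C^8 .
\end{equation}
\end{itemize}
\end{theorem}

The proof is in Section~\ref{sec:key}. Our first application is to least squares.

\begin{theorem}\label{thm:ols}
Let $f$ be a bounded network of depth $L$ with admissible activation $\sigma$. Let $\epsilon>0$ and $M=\varphi_\sigma\bigl(\sqrt\epsilon/(2L)\bigr)^L$, and suppose \eqref{eq:N} holds. With probability at least $1-\exp(-\sqrt N/100)$, every minimizer $\widehat h$ of $\|f-p\|_N$ over $p\in V_M$ satisfies $\|f-\widehat h\|^2\leqslant\epsilon$.
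\end{theorem}

This gives \cite[Theorem~3.2]{EGKZ} with $c=1/100$. That theorem has the same degree and assumes $N\geqslant2^{12}\epsilon^{-6}d^{96M}C^{18}$, which implies \eqref{eq:N} for $\epsilon\leqslant1$. We read the original in this range, since the zero predictor already has error at most one. Some upper bound on $\epsilon$ is implicit there: as $\epsilon\to\infty$ its threshold admits $N=1$, for which the minimizers have unbounded error.

\subsection{Overparametrization vs Generalization}

Our second application is to interpolating students.

\begin{theorem}\label{thm:student}
Let $f$ be a bounded network of depth $L$ with admissible activation $\sigma$. Let $\epsilon>0$ and $M=\varphi_\sigma\bigl(\sqrt\epsilon/(4L)\bigr)^L$, and suppose \eqref{eq:N} holds. With probability at least $1-\exp(-\sqrt N/100)$, the following holds simultaneously for all bounded networks $g$ of depth $L$ and activation $\sigma$, of all widths:
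\[
g(X^{(i)})=f(X^{(i)})\ \text{ for }1\leqslant i\leqslant N\qquad\Longrightarrow\qquad\|f-g\|^2\leqslant\epsilon .
\]
\end{theorem}

This gives \cite[Theorem~3.4]{EGKZ} for every $\epsilon>0$. The hypothesis there, $N\geqslant2^{24}\epsilon^{-6}d^{96M}C^{18}$, implies \eqref{eq:N} for $\epsilon\leqslant4$. For larger $\epsilon$ the conclusion follows from $|f|,|g|\leqslant1$.

The word ``simultaneously'' matters, because a trained student depends on the sample. The original argument applies the least squares theorem with the student in the role of the teacher, which as written treats the student as fixed in advance. Our event does not involve the student.

Theorems~\ref{thm:ols} and~\ref{thm:student} are proved in Section~\ref{sec:apps}.

\section{Proofs}\label{sec:proofs}

\subsection*{Auxiliary Results}

\begin{theorem}[Hoeffding \cite{Hoe}]\label{thm:hoeffding}
If $u$ is a Borel function with $|u|\leqslant B$ on $S^d$, then for every $\tau>0$,
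\[
\mathbb P\bigl(|\E u-\E_Nu|>\tau B\bigr)\leqslant2\exp(-N\tau^2/2).
\]
\end{theorem}

The first lemma is the only place where the structure of a network is used.

\begin{lemma}\label{lem:approx}
Let $\sigma$ be admissible and $\delta>0$. Every bounded network of depth $L$ is within $\delta$, uniformly on $[-1,1]^d$, of a polynomial of degree at most $\varphi_\sigma(\delta/L)^L$.
\end{lemma}

\begin{proof}
Take $Q$ from the definition of admissibility with $\eta=\delta/L$. Set $z_0=z_0'=x$, $z_\ell=\sigma(W_\ell z_{\ell-1})$ and $z'_\ell=Q(W_\ell z'_{\ell-1})$. No $W_\ell$ increases $\|\cdot\|_\infty$, and both $\sigma$ and $Q$ map $[-1,1]$ into itself. Hence all entries stay in $[-1,1]$. As $\sigma$ is $1$-Lipschitz,
\[
\|z_\ell-z'_\ell\|_\infty\leqslant\|\sigma(W_\ell z_{\ell-1})-\sigma(W_\ell z'_{\ell-1})\|_\infty+\eta\leqslant\|z_{\ell-1}-z'_{\ell-1}\|_\infty+\eta .
\]
Thus $|a^Tz_L-a^Tz'_L|\leqslant L\eta=\delta$, and $a^Tz'_L$ is a polynomial of degree at most $(\deg Q)^L$.
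\end{proof}

The second lemma is the only place where independence of the coordinates is used.

\begin{lemma}\label{lem:basis}
The space $V_M$ has an orthonormal basis $\psi_1,\dots,\psi_n$ for which the numbers $B_j=\sup_{S^d}|\psi_j|$ satisfy $1+\sum_{j=1}^nB_j^2\leqslant R$.
\end{lemma}

\begin{proof}
Moving each complex root of $\pi_j$ to its nearest point in $[-1,1]$ does not increase $|\pi_j|$ anywhere on $[-1,1]$. Since $\pi_j$ is the unique monic minimizer, its roots already lie in $[-1,1]$. Hence $|\pi_j|\leqslant2^j$ there, and $\pi_j^2/\gamma_j\leqslant(4/\gamma)^j$, including for $j=0$.

For $\alpha\in\mathcal C$, consider the product $\prod_{i=1}^d\pi_{\alpha_i}(x_i)/\sqrt{\gamma_{\alpha_i}}$. These $|\mathcal C|$ functions lie in $V_M$ and are orthonormal by independence, so they form a basis. The square of the one indexed by $\alpha$ is at most $(4/\gamma)^{|\alpha|}$. There are at most $d^t$ indices with $|\alpha|=t$, and none with $|\alpha|>m:=\min\{M,d\omega\}$. By the binomial theorem,
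\[
1+\sum_{j=1}^nB_j^2\leqslant2+\sum_{t=1}^m(4d/\gamma)^t\leqslant(2+4d/\gamma)^m\leqslant R.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:key}}\label{sec:key}

\subsubsection*{Proof of Part (a)}

Take the basis of Lemma~\ref{lem:basis}. Write $f=p_0+\delta\psi_0$ with $|\psi_0|\leqslant B_0:=1$, so that $\sum_{j=0}^nB_j^2\leqslant R$. Each $B_j$ is at least one, so $n+1\leqslant R$. Put $\tau=3/(10R)$. By Theorem~\ref{thm:hoeffding} and a union bound,
\begin{equation}\label{eq:event}
|\E(\psi_j\psi_k)-\E_N(\psi_j\psi_k)|\leqslant\tau B_jB_k\qquad\text{for all }0\leqslant j,k\leqslant n,
\end{equation}
except with probability at most $2R^2\exp(-N\tau^2/2)$. This is the stated bound. The rest of the argument is deterministic.

Assume \eqref{eq:event}, take $p\in V_M$ with $\|f-p\|_N\leqslant\delta$, and let $v=\|f-p\|$. Expand
\[
f-p=\delta\psi_0+(p_0-p)=\sum_{j=0}^nb_j\psi_j,\qquad b_0=\delta,\qquad\sum_{j=1}^nb_j^2=\|p_0-p\|^2\leqslant(v+\delta)^2 .
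\]
Squaring this expansion and using \eqref{eq:event}, then the Cauchy--Schwarz inequality, we get
\[
v^2-\delta^2\leqslant\|f-p\|^2-\|f-p\|_N^2\leqslant\tau\Bigl(\sum_{j=0}^n|b_j|B_j\Bigr)^2\leqslant\tau R\sum_{j=0}^nb_j^2\leqslant\frac3{10}\bigl(\delta^2+(v+\delta)^2\bigr).
\]
This rearranges to $(v-2\delta)(7v+8\delta)\leqslant0$. Hence $v\leqslant2\delta$. \qed

\subsubsection*{Proof of Part (b)}

We first check that $R\leqslant6d^{4M}\gamma^{-3M}=6d^{4M}C^2$. For $d\geqslant2$ this follows from $6d\leqslant d^4$. For $d=1$, compare $\pi_\omega$ with the monic Chebyshev polynomial $2^{1-\omega}\cos(\omega\arccos x)$. This gives $\gamma\leqslant4^{1-\omega}$, so $6^{\omega-1}\leqslant\gamma^{-2}$ and $R=6^\omega\gamma^{-\omega}\leqslant6\gamma^{-2-\omega}\leqslant6\gamma^{-3M}$.

Put $s=\sqrt N$. Then \eqref{eq:N} gives $s\geqslant64$ and $R^2\leqslant9s/16$. The bound in part (a) is therefore at most $\frac98se^{-0.08s}$. Finally, $\frac98se^{-0.07s}$ is decreasing for $s\geqslant64$ and equals $72e^{-4.48}<1$ at $s=64$. So the bound is at most $e^{-s/100}$. \qed

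\subsection{Proofs of Theorems \ref{thm:ols} and \ref{thm:student}}\label{sec:apps}

\begin{proof}[Proof of Theorem \ref{thm:ols}]
Let $\delta=\sqrt\epsilon/2$. Lemma~\ref{lem:approx} gives $p_0\in V_M$ with $|f-p_0|\leqslant\delta$, so \eqref{eq:key} holds with the required probability. Every minimizer satisfies $\|f-\widehat h\|_N\leqslant\|f-p_0\|_N\leqslant\delta$. Hence $\|f-\widehat h\|\leqslant2\delta=\sqrt\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:student}]
Let $\delta=\sqrt\epsilon/4$. By Lemma~\ref{lem:approx} applied to $f$, \eqref{eq:key} again holds with the required probability. On that event, let $g$ be any interpolating bounded network. The same lemma gives $p\in V_M$ with $|g-p|\leqslant\delta$. Since $f=g$ on the sample, $\|f-p\|_N\leqslant\delta$. Hence
\[
\|f-g\|\leqslant\|f-p\|+\|p-g\|\leqslant3\delta<\sqrt\epsilon.\qedhere
\]
\end{proof}

\begin{thebibliography}{EGKZ20}

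\bibitem[Adc24]{Adc}
B.~Adcock, \emph{Optimal sampling for least-squares approximation}, arXiv:2409.02342 (2024).

\bibitem[Bar02]{Bar}
Y.~Baraud, \emph{Model selection for regression on a random design}, ESAIM Probab. Stat. \textbf{6} (2002), 127--146.

\bibitem[BM02]{BM}
P.~L. Bartlett and S.~Mendelson, \emph{Rademacher and Gaussian complexities: risk bounds and structural results}, J. Mach. Learn. Res. \textbf{3} (2002), 463--482.

\bibitem[CDL13]{CDL}
A.~Cohen, M.~A. Davenport and D.~Leviatan, \emph{On the stability and accuracy of least squares approximations}, Found. Comput. Math. \textbf{13} (2013), 819--834; arXiv:1111.4422.

\bibitem[EGKZ20]{EGKZ}
M.~Emschwiller, D.~Gamarnik, E.~C. K{\i}z{\i}lda\u{g} and I.~Zadik, \emph{Neural networks and polynomial regression. Demystifying the overparametrization phenomena}, arXiv:2003.10523 (2020).

\bibitem[GKKT17]{GKKT}
S.~Goel, V.~Kanade, A.~Klivans and J.~Thaler, \emph{Reliably learning the ReLU in polynomial time}, COLT 2017; arXiv:1611.10258.

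\bibitem[GRS18]{GRS}
N.~Golowich, A.~Rakhlin and O.~Shamir, \emph{Size-independent sample complexity of neural networks}, COLT 2018; arXiv:1712.06541.

\bibitem[HKZ14]{HKZ}
D.~Hsu, S.~M. Kakade and T.~Zhang, \emph{Random design analysis of ridge regression}, Found. Comput. Math. \textbf{14} (2014), 569--600; arXiv:1106.2363.

\bibitem[Hoe63]{Hoe}
W.~Hoeffding, \emph{Probability inequalities for sums of bounded random variables}, J. Amer. Statist. Assoc. \textbf{58} (1963), 13--30.

\bibitem[NN13]{NN}
J.~Nelson and H.~L. Nguyen, \emph{OSNAP: Faster numerical linear algebra algorithms via sparser subspace embeddings}, FOCS 2013; arXiv:1211.1002.

\bibitem[Sar06]{Sar}
T.~Sarl\'os, \emph{Improved approximation algorithms for large matrices via random projections}, FOCS 2006.

\bibitem[Sze39]{Sze}
G.~Szeg\H{o}, \emph{Orthogonal polynomials}, American Mathematical Society, 1939.

\bibitem[Tel17]{Tel}
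M.~Telgarsky, \emph{Neural networks and rational functions}, ICML 2017.

\end{thebibliography}

\end{document}
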